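\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bd{\mathbf{d}}
\def\bu{\mathbf{u}}
\def\be{\mathbf{e}}
\def\bpi{{\boldsymbol\pi}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\K{\mathcal{K}}
\def\R{\mathbb{R}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Convergence Proof for Communication-Efficient\\ ADMM-based Federated Learning}
\author{Claude}
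\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Federated learning saves communication by letting clients take several steps between aggregations. Zhou and Li showed that an exact and an inexact ADMM of this kind converge on smooth nonconvex problems at the rate $O(k_0/k)$, where $k$ counts iterations and $k_0$ is the aggregation period. We give one short proof for both algorithms. Adding a squared dual residual to the augmented Lagrangian produces a quadratic upper bound on the loss, which the server minimizes and the clients lower. The decrease in a single aggregation iteration controls the gradient, so the drift between aggregations never has to be estimated. The proof covers the full range of penalty parameters, and its constants are no larger than the original ones.
\end{abstract}

\section{Introduction}

In federated learning \cite{McMahan}, a server trains a model on data that stay with the clients, and communication is often the dominant cost. Zhou and Li \cite{ZL} proposed two variants of the alternating direction method of multipliers (ADMM) in which the server aggregates only once every $k_0$ iterations. Clients solve their subproblems exactly in {\tt CEADMM} and take one explicit step in {\tt ICEADMM}. The main result of \cite{ZL} is that, for smooth and possibly nonconvex losses, both algorithms approach stationary points, and the smallest squared gradient norm in $k$ iterations is $O(k_0/k)$. The proof uses three lemmas for each algorithm and tracks how far the clients move after each aggregation. We show that neither the separate treatment nor the tracking is needed.

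\subsection{Related work}

{\bf (a) Nonconvex ADMM.} Hong, Luo and Razaviyayn \cite[Lemmas 2.1--2.3]{HLR} proved that exact consensus ADMM decreases the augmented Lagrangian and keeps it above the loss. {\tt CEADMM} is an instance of their essentially cyclic scheme, so the stationarity of its accumulation points is already in \cite[Theorem 2.4]{HLR}. Their complexity bound \cite[Theorem 2.5]{HLR} is for $k_0=1$. Themelis and Patrinos \cite{TP} simplified and sharpened the theory of exact updates with $k_0=1$ by reading the augmented Lagrangian as an upper model of the objective. We adopt that viewpoint, which also underlies incremental majorization-minimization \cite{Mairal}. Our descent estimate for the exact update is the one known from \cite{HLR,TP}. The idea of adding a squared dual residual to an augmented Lagrangian goes back to Di Pillo and Grippo \cite{DG}.

{\bf (b) ADMM-based federated learning.} The methods in \cite{FedADMM,FedGiA,MiFed} keep the periodic aggregation of \cite{ZL}, but change the local update and assume larger penalties than {\tt CEADMM} requires. Their analyses use the augmented Lagrangian, corrected in \cite{FedADMM,MiFed} by error tolerances or past iterates. Counting progress by rounds is customary for methods with one dual update per round \cite{FedPD,DPY}, and \cite{FedGiA} contains a bound on the gradient of the augmented Lagrangian at aggregation iterations. These results concern different algorithms. For the full set of statements treated here, the only earlier proof we know is that of \cite{ZL}.

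\subsection{Our contributions}

We derive the whole convergence theory of \cite{ZL} from one lemma about a client and one about the server.

I) {\it One argument covers both algorithms.} We use the merit function \eqref{def-V}, which depends only on the current iterate. As a function of the server's variable it is a quadratic upper bound on the loss, and aggregation minimizes it. Hence the server's step needs no descent estimate. The effect of a client's primal and dual updates together is the single identity \eqref{identity}.

II) {\it No two iterations are compared.} The decrease of the merit function in one iteration controls both the step length and the consensus error of that iteration, even for the inexact update. At an aggregation it therefore controls the gradient, and the rate follows by counting aggregations. This removes the drift estimates in \cite[Lemmas 7.3 and 7.6]{ZL}, the second telescoping sum in each rate proof, and the distinction between $k_0=1$ and $k_0\geq2$. The sums over update windows in \cite{HLR} are not needed either.

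III) {\it The theorems are recovered at full strength.} We obtain \cite[Theorems 3.1--3.3 and 4.1--4.3]{ZL} and their two corollaries, with the same penalty thresholds and level sets, and with constants at least as good. Two of the original statements need an initial condition that their proofs use without stating it. Section \ref{sec:compare} shows that they are false without it and gives the versions valid for every initialization.

\subsection{Organization and notation}

Section \ref{sec:setup} sets up the problem. Section \ref{sec:main} states the algorithms and the theorems, and Section \ref{sec:compare} matches them with \cite{ZL}. The proofs are in the appendix and use no result from the papers above.

We write $[m]:=\{1,\ldots,m\}$. The norm $\|\cdot\|$ is Euclidean, and $\|\bx\|_H^2:=\langle H\bx,\bx\rangle$ for a symmetric matrix $H\succeq0$. If $\nabla\phi$ is $\ell$-Lipschitz, then integration along a segment gives
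\begin{equation}\label{taylor}
|\phi(\bz)-\phi(\bx)-\langle\nabla\phi(\bx),\bz-\bx\rangle|\leq\tfrac{\ell}{2}\|\bz-\bx\|^2 .
\end{equation}

\section{Federated Learning and ADMM}\label{sec:setup}

Client $i\in[m]$ has a loss $f_i:\R^n\to\R$ and a weight $w_i>0$, with $\sum_i w_i=1$. As in \cite{ZL}, each $f_i$ is bounded below. The learning problem is
\begin{equation}\label{problem}
\min_{\by\in\R^n}~f(\by):=\sum_{i=1}^m w_if_i(\by).
\end{equation}
We put $f^*:=\inf f$ and $\cS(\alpha):=\{\by:f(\by)\leq\alpha\}$.

\subsection{The consensus problem}

Giving each client its own copy of the parameter \cite{Boyd} turns \eqref{problem} into
\begin{equation}\label{consensus}
\min_{\by,X}~F(X):=\sum_{i=1}^m w_if_i(\bx_i)\qquad\text{s.t.}\quad \bx_i=\by,~~i\in[m],
\end{equation}
where $X=(\bx_1,\ldots,\bx_m)$. Following \cite{ZL}, $\nabla F(X)$ denotes the vector $\sum_i w_i\nabla f_i(\bx_i)\in\R^n$. For multipliers $\Pi=(\bpi_1,\ldots,\bpi_m)$ and penalties $\sigma_i>0$, the augmented Lagrangian is $\cL(\by,X,\Pi):=\sum_i L_i(\by,\bx_i,\bpi_i)$, where
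\[
L_i(\by,\bx,\bpi):=w_if_i(\bx)+\langle\bpi,\bx-\by\rangle+\tfrac{\sigma_i}{2}\|\bx-\by\|^2 .
\]

\subsection{Stationary points}

\begin{definition}
A point $\by$ is stationary for \eqref{problem} if $\nabla f(\by)=0$. A triple $(\by,X,\Pi)$ is stationary for \eqref{consensus} if $\bx_i=\by$ and $\bpi_i=-w_i\nabla f_i(\bx_i)$ for all $i$, and $\sum_i\bpi_i=0$.
\end{definition}

\section{Exact and Inexact Communication-Efficient ADMM}\label{sec:main}

\subsection{Algorithmic framework}

Algorithm \ref{alg} presents both methods of \cite{ZL}, with $\by^k$ denoting the server's latest broadcast. The point $\by^0$ is arbitrary and does not affect the iteration.

\begin{algorithm}[!ht]
\DontPrintSemicolon
Choose $(\by^0,X^0,\Pi^0)$ and an integer $k_0\geq1$, and let $\K:=\{0,k_0,2k_0,\ldots\}$.\;
\For{$k=0,1,2,\ldots$}{
{\it Server:} set $\by^{k+1}=\sum_i(\sigma_i\bx_i^k+\bpi_i^k)/\sum_i\sigma_i$ if $k\in\K$, and $\by^{k+1}=\by^k$ otherwise.\;
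\For{$i\in[m]$}{
{\tt CEADMM}: $\bx_i^{k+1}={\rm argmin}_{\bx}\,L_i(\by^{k+1},\bx,\bpi_i^k)$.\;
{\tt ICEADMM}: $\bx_i^{k+1}=\bx_i^k-(w_iH_i+\sigma_iI)^{-1}\big[\sigma_i(\bx_i^k-\by^{k+1})+w_i\nabla f_i(\bx_i^k)+\bpi_i^k\big]$.\;
{\it Both methods:} $\bpi_i^{k+1}=\bpi_i^k+\sigma_i(\bx_i^{k+1}-\by^{k+1})$.\;
}}
\caption{{\tt CEADMM} and {\tt ICEADMM} of Zhou and Li}\label{alg}
\end{algorithm}

The following hypotheses are those of \cite{ZL}.

\begin{assumption}\label{ass}
For each $i\in[m]$, $\nabla f_i$ is $r_i$-Lipschitz with $r_i>0$. For {\tt CEADMM}, $\sigma_i>2w_ir_i$. For {\tt ICEADMM}, $\sigma_i>3\sqrt2\,w_ir_i$, $0\preceq H_i\preceq r_iI$, and
\begin{equation}\label{H-major}
f_i(\bz)\leq f_i(\bx)+\langle\nabla f_i(\bx),\bz-\bx\rangle+\tfrac12\|\bz-\bx\|_{H_i}^2\qquad\text{for all }\bx,\bz.
\end{equation}
\end{assumption}

Under this assumption the subproblem in {\tt CEADMM} is strongly convex, and the numbers
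\begin{equation}\label{def-eta}
\eta_i:=\begin{cases}
\sigma_i-w_ir_i-2w_i^2r_i^2/\sigma_i&\text{for {\tt CEADMM}},\\
\sigma_i-18w_i^2r_i^2/\sigma_i&\text{for {\tt ICEADMM}}
\end{cases}
\end{equation}
satisfy $0<\eta_i<\sigma_i$.

\subsection{Global convergence}

Let $\cL^k:=\cL(\by^k,X^k,\Pi^k)$. The dual residuals and the merit function are
\begin{equation}\label{def-V}
\be_i^k:=\bpi_i^k+w_i\nabla f_i(\bx_i^k),\qquad
V^k:=\cL^k+\sum_{i=1}^m\frac{3}{2\sigma_i}\|\be_i^k\|^2 .
\end{equation}
We call an index $s$ \emph{admissible} if $s\geq1$, or if $s=0$ and $\be_i^0=0$ for all $i$. Every result below holds for both algorithms. The first concerns function values and gradients.

\begin{theorem}\label{thm-values}
Under Assumption \ref{ass}, the following hold for any initialization.
\begin{itemize}
\item[i)] $\cL^k$, $F(X^k)$ and $f(\by^k)$ converge to a common finite limit.
\item[ii)] $\nabla F(X^k)\to0$ and $\nabla f(\by^k)\to0$.
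\end{itemize}
\end{theorem}

A bounded level set gives control of the iterates themselves.

\begin{theorem}\label{thm-iterates}
Let Assumption \ref{ass} hold, and let $\cS(V^s)$ be bounded for some admissible $s$.
\begin{itemize}
\item[i)] The sequence $\{(\by^k,X^k,\Pi^k)\}$ is bounded. Each accumulation point $(\by^\infty,X^\infty,\Pi^\infty)$ is stationary for \eqref{consensus}, and $\by^\infty$ is stationary for \eqref{problem}.
\item[ii)] If $\by^\infty$ is isolated among the accumulation points of $\{\by^k\}$, in particular if it is an isolated stationary point, then $(\by^k,X^k,\Pi^k)\to(\by^\infty,X^\infty,\Pi^\infty)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor-convex}
In Theorem \ref{thm-iterates}, suppose also that $f$ is convex. Then the limit in Theorem \ref{thm-values} i) is $f^*$, and every accumulation point gives optimal solutions of \eqref{problem} and \eqref{consensus}. If $f$ is strongly convex, the whole sequence converges to the unique stationary point of \eqref{consensus}.
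\end{corollary}

\subsection{Complexity analysis}

Define the stationarity measure $R^k$ and the constant $C$ by
\[
R^k:=\max\{\|\nabla F(X^k)\|^2,\|\nabla f(\by^k)\|^2\},\qquad C:=8\sum_{i=1}^m\frac{\sigma_i^2}{\eta_i}.
\]

\begin{theorem}\label{thm-rate}
Let Assumption \ref{ass} hold, and let $s\in\K$ be admissible. Then
\begin{equation}\label{sum-bound}
\sum_{t\in\K,\ t\geq s}R^{t+1}\leq C\,(V^s-f^*).
\end{equation}
Consequently, for every $k\geq1$,
\begin{equation}\label{rate}
\min_{j\in[k]}R^{s+j}\leq\frac{Ck_0}{k}\,(V^s-f^*).
\end{equation}
\end{theorem}

\begin{remark}
The period $k_0$ enters the proof only in passing from \eqref{sum-bound} to \eqref{rate}. All the other conclusions hold, with the same proof, for any infinite set $\K\ni0$ of aggregation times, even one with unbounded gaps.
\end{remark}

\section{Comparison with the Original Statements}\label{sec:compare}

\subsection{The inexact algorithm}

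The results of \cite[Section 4]{ZL} are stated in terms of
\[
\varphi^1:=\cL^1+\sum_{i=1}^m\frac{6w_i^2r_i^2}{\sigma_i}\|\bx_i^1-\bx_i^0\|^2,
\qquad \varrho:=\max_{i\in[m]}\frac{12m\sigma_i^2}{\eta_i}.
\]
By \eqref{mult-inexact} below, $\|\be_i^1\|\leq2w_ir_i\|\bx_i^1-\bx_i^0\|$, so $V^1\leq\varphi^1$. The weight in \eqref{def-V} was chosen to match $\varphi^1$ in this way. Also $C\leq\frac23\varrho$, and $V^{k_0}\leq V^1$ by \eqref{descent}. Thus \eqref{rate} with $s=k_0$ gives
\[
\min_{j\in[k]}R^{k_0+j}\leq\frac23\cdot\frac{\varrho k_0}{k}\,(\varphi^1-f^*),
\]
which implies \cite[Theorem 4.3]{ZL}. Since $\cS(V^1)\subseteq\cS(\varphi^1)$, our other results with $s=1$ give \cite[Theorems 4.1, 4.2 and Corollary 4.1]{ZL}. The initialization is arbitrary.

\subsection{The exact algorithm}

Theorem \ref{thm-values} contains \cite[Theorem 3.1]{ZL}. By \eqref{mult-exact} below, $V^s=\cL^s$ for every admissible $s$. Moreover $C\leq\rho:=\max_i8m\sigma_i^2/\eta_i$. Taking $s=0$ therefore gives \cite[Theorem 3.2 and Corollary 3.1]{ZL}, which assume that $\cS(\cL^0)$ is bounded, and \cite[Theorem 3.3]{ZL}, which reads
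\begin{equation}\label{their-rate}
\min_{j\in[k]}R^{j}\leq\frac{\rho k_0}{k}\,(\cL^0-f^*).
\end{equation}

The choice $s=0$ requires $\bpi_i^0=-w_i\nabla f_i(\bx_i^0)$. This condition is not stated in \cite{ZL}, but it is used in the case $k=0$ of \cite[Lemma 7.1]{ZL}, and it is imposed explicitly in \cite{FedADMM}. For any other initialization, our theorems give the same conclusions with the level set $\cS(\cL^1)$ and the bound $\min_{j\in[k]}R^{k_0+j}\leq\rho k_0(\cL^1-f^*)/k$. The next example, which the proofs do not use, shows that the statements with $\cL^0$ can then fail.

\begin{example}
Take $m=n=1$, $k_0=2$ and $f(x)=x^2/(1+x^4)$, so that $f'<0$ on $(1,\infty)$. Let $r$ be a Lipschitz constant of $f'$ and let $\sigma>2r$. Start {\tt CEADMM} from $x^0=y^0=0$ and $\pi^0=2\sigma$. Then $\cL^0=f^*=0$, while $y^1=2$ is not stationary. So \eqref{their-rate} fails at $k=1$.

The iterates are also unbounded, although $\cS(\cL^0)=\{0\}$. To see this, let $T(x):=\sigma x+f'(x)$, which has slope at least $\sigma-r$. For even $k$ the updates read
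\[
T(x^{k+1})=\sigma x^k,\qquad T(x^{k+2})=\sigma x^k+\pi^k+f'(x^{k+1}).
\]
At $k=0$ they give $x^{k+1}=0$ and $x^{k+2}>2$. If $k\geq2$ is even and $x^k>2$, then $\pi^k=-f'(x^k)>0$, and the first equation gives $|f'(x^{k+1})-f'(x^k)|\leq\frac{r}{\sigma-r}|f'(x^k)|<-f'(x^k)$. Hence $T(x^{k+2})-T(x^k)=f'(x^{k+1})-2f'(x^k)>0$. So the even iterates increase, and they tend to infinity because $f'(x^k)\to0$ by Theorem \ref{thm-values}.
\end{example}

\section{Conclusion}

{\tt CEADMM} and {\tt ICEADMM} converge for the same reason. Every iteration lowers an upper bound on the loss, and an iteration with an aggregation lowers it by at least a fixed multiple of the squared gradient norm. The factor $k_0$ in the rate only converts aggregations into iterations. Like the original analysis, this argument does not explain why additional local steps reduce the number of aggregations in the experiments of \cite{ZL}.

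\begin{thebibliography}{99}

\bibitem{McMahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In {\it AISTATS}, 2017.

\bibitem{ZL} S. Zhou and G. Y. Li. Communication-efficient ADMM-based federated learning. arXiv:2110.15318, 2021.

\bibitem{HLR} M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. {\it SIAM J. Optim.}, 26(1):337--364, 2016. Numbering as in arXiv:1410.1390.

\bibitem{TP} A. Themelis and P. Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. {\it SIAM J. Optim.}, 30(1):149--181, 2020.

\bibitem{Mairal} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. {\it SIAM J. Optim.}, 25(2):829--855, 2015.

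\bibitem{DG} G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. {\it SIAM J. Control Optim.}, 17(5):618--628, 1979.

\bibitem{FedADMM} S. Zhou and G. Y. Li. Federated learning via inexact ADMM. arXiv:2204.10607, 2022.

\bibitem{FedGiA} S. Zhou and G. Y. Li. FedGiA: an efficient hybrid algorithm for federated learning. arXiv:2205.01438, 2022.

\bibitem{MiFed} H. Li, Q. Wang, X. Yan, C. Yan, and D. Han. A multi-step inertial ADMM algorithm for federated learning. arXiv:2610.24536, 2026.

\bibitem{FedPD} X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu. FedPD: a federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.

\bibitem{DPY} S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. {\it Found. Trends Mach. Learn.}, 3(1):1--122, 2011.

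\bibitem{MS} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. {\it SIAM J. Sci. Stat. Comput.}, 4(3):553--572, 1983.

\end{thebibliography}

\section{Appendix}

Assumption \ref{ass} is in force throughout. Put $\phi_i:=w_if_i$, $\ell_i:=w_ir_i$, and
\[
P_i(\by,\bx,\bpi):=L_i(\by,\bx,\bpi)+\tfrac{3}{2\sigma_i}\|\bpi+\nabla\phi_i(\bx)\|^2,
\]
so that $V^k=\sum_iP_i(\by^k,\bx_i^k,\bpi_i^k)$.

\subsection{One step of a client}

Fix a client and drop the index $i$. Let one local update with an arbitrary server point $\by$ take $(\bx,\bpi)$ to $(\bx^+,\bpi^+)$, and write
\[
\bd:=\bx^+-\bx,\qquad\bu:=\bx^+-\by,\qquad\be:=\bpi+\nabla\phi(\bx),\qquad\be^+:=\bpi^++\nabla\phi(\bx^+).
\]
Since $\bpi^+=\bpi+\sigma\bu$, the two primal updates give
\begin{align}
&\text{{\tt CEADMM}:}&&\bpi^+=-\nabla\phi(\bx^+),&&\text{hence }\be^+=0;\label{mult-exact}\\
&\text{{\tt ICEADMM}:}&&\bpi^+=-\nabla\phi(\bx)-wH\bd,&&\text{hence }\|\be^+\|\leq2\ell\|\bd\|.\label{mult-inexact}
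\end{align}

\begin{lemma}\label{lem-client}
We always have $P(\by,\bx,\bpi)\geq\phi(\by)$. Further, let $\delta:=\max\{\|\bd\|,\frac12\|\bu\|\}$, and for {\tt CEADMM} suppose that $\be=0$. Then
\begin{align}
\Delta:=P(\by,\bx,\bpi)-P(\by,\bx^+,\bpi^+)&\geq\tfrac{\eta}{2}\delta^2,\label{client-descent}\\
\|\bpi^++\nabla\phi(\bz)\|&\leq\sigma\delta\qquad\text{for }\bz\in\{\bx^+,\by\}.\label{client-error}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{taylor} at the points $\bx$ and $\by$ can be written as
\begin{equation}\label{gap}
\big|L(\by,\bx,\bpi)-\phi(\by)-\langle\be,\bx-\by\rangle-\tfrac{\sigma}{2}\|\bx-\by\|^2\big|\leq\tfrac{\ell}{2}\|\bx-\by\|^2 .
\end{equation}
As $\sigma>2\ell$, this gives $P(\by,\bx,\bpi)-\phi(\by)\geq\frac1\sigma\|\be+\frac\sigma2(\bx-\by)\|^2\geq0$.

Now substitute $\bx-\by=\bu-\bd$ and $\bpi=\bpi^+-\sigma\bu$ into $L(\by,\bx,\bpi)$. The terms in $\langle\bu,\bd\rangle$ cancel, and with $B:=\phi(\bx)-\phi(\bx^+)-\langle\bpi^+,\bd\rangle$ we get
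\begin{equation}\label{identity}
\Delta=B+\tfrac{\sigma}{2}\|\bd\|^2-\sigma\|\bu\|^2+\tfrac{3}{2\sigma}\big(\|\be\|^2-\|\be^+\|^2\big).
\end{equation}

For {\tt CEADMM}, \eqref{mult-exact} and \eqref{taylor} give $B\geq-\frac\ell2\|\bd\|^2$. Since $\be=\be^+=0$, we also have $\sigma\|\bu\|=\|\nabla\phi(\bx^+)-\nabla\phi(\bx)\|\leq\ell\|\bd\|$. So $\delta=\|\bd\|$ and $\Delta\geq(\frac{\sigma-\ell}{2}-\frac{\ell^2}{\sigma})\delta^2=\frac\eta2\delta^2$.

For {\tt ICEADMM}, \eqref{mult-inexact} and \eqref{H-major} give $B\geq\frac w2\|\bd\|_H^2\geq0$. Also $\sigma\bu=-\be-wH\bd$, so $\sigma\|\bu\|\leq\|\be\|+\ell\|\bd\|$. Therefore
\begin{align*}
\Delta&\geq\tfrac\sigma2\|\bd\|^2-\tfrac1\sigma\big(\|\be\|+\ell\|\bd\|\big)^2+\tfrac{3}{2\sigma}\big(\|\be\|^2-4\ell^2\|\bd\|^2\big)\\
&=\tfrac\eta2\|\bd\|^2+\tfrac{1}{2\sigma}\big(\|\be\|-2\ell\|\bd\|\big)^2 .
\end{align*}
If $\delta=\|\bd\|$, the first term proves \eqref{client-descent}. Otherwise $\|\bu\|=2\delta$, and the second term proves it because $\|\be\|-2\ell\|\bd\|\geq\sigma\|\bu\|-3\ell\|\bd\|\geq\sigma\delta$ and $\sigma>\eta$.

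Finally, the left side of \eqref{client-error} is at most $\|\be^+\|+\ell\|\bu\|$. This is at most $2\ell\delta\leq\sigma\delta$ for {\tt CEADMM}, and at most $4\ell\delta\leq\sigma\delta$ for {\tt ICEADMM}.
\end{proof}

\subsection{One step of the server}

For $k\geq1$, let $\delta_i^{k}:=\max\{\|\bx_i^{k}-\bx_i^{k-1}\|,\frac12\|\bx_i^{k}-\by^{k}\|\}$.

\begin{lemma}\label{lem-server}
For every admissible $k$, we have $V^k\geq f(\by^k)\geq f^*$ and
\begin{equation}\label{descent}
V^k-V^{k+1}\geq\tfrac12\sum_{i=1}^m\eta_i(\delta_i^{k+1})^2 .
\end{equation}
If moreover $k\in\K$, then
\begin{equation}\label{key}
R^{k+1}\leq C\,(V^k-V^{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem-client} applies at every admissible $k$, by \eqref{mult-exact}. Consider the convex quadratic $Q(\by):=\sum_iP_i(\by,\bx_i^k,\bpi_i^k)$. It satisfies $Q\geq f$ and $Q(\by^k)=V^k$. The server either keeps $\by^k$ or moves to the minimizer of $Q$, so $Q(\by^{k+1})\leq V^k$. Summing \eqref{client-descent} over the clients at $\by=\by^{k+1}$ gives \eqref{descent}.

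If $k\in\K$, the aggregation formula and the dual update give $\sum_i\bpi_i^{k+1}=\sum_i\sigma_i(\bx_i^{k+1}-\bx_i^k)$. So for any $\bz_i\in\{\bx_i^{k+1},\by^{k+1}\}$, \eqref{client-error} yields
\[
\Big\|\sum_i\nabla\phi_i(\bz_i)\Big\|\leq\Big\|\sum_i\bpi_i^{k+1}\Big\|+\sum_i\sigma_i\delta_i^{k+1}\leq2\sum_i\sigma_i\delta_i^{k+1}.
\]
By the Cauchy--Schwarz inequality, $R^{k+1}\leq4\big(\sum_i\sigma_i^2/\eta_i\big)\sum_i\eta_i(\delta_i^{k+1})^2$. Now \eqref{key} follows from \eqref{descent}.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:main}}

\subsubsection{Proof of Theorem \ref{thm-values}}

By Lemma \ref{lem-server}, $V^k$ converges and $\delta_i^k\to0$. With \eqref{client-error}, this gives
\begin{equation}\label{limits}
\bx_i^k-\bx_i^{k-1}\to0,\qquad\bx_i^k-\by^k\to0,\qquad\be_i^k\to0 .
\end{equation}

i) By \eqref{def-V}, \eqref{gap} and \eqref{limits}, both $\cL^k$ and $f(\by^k)$ have the same limit as $V^k$. Applying \eqref{taylor} to the step from $\by^k$ to $\by^k-\nabla\phi_i(\by^k)/\ell_i$ shows that
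\[
\tfrac{1}{2\ell_i}\|\nabla\phi_i(\by^k)\|^2\leq\phi_i(\by^k)-\inf\phi_i\leq f(\by^k)-\textstyle\sum_j\inf\phi_j .
\]
So $\nabla\phi_i(\by^k)$ is bounded. Then \eqref{taylor} and \eqref{limits} give $F(X^k)-f(\by^k)\to0$.

ii) By \eqref{key}, $\nabla f(\by^{k+1})\to0$ along $k\in\K$. The server's point does not change at the other iterations, so $\nabla f(\by^k)\to0$. Finally, $\|\nabla F(X^k)-\nabla f(\by^k)\|\leq\sum_i\ell_i\|\bx_i^k-\by^k\|\to0$. \qed

\subsubsection{Proof of Theorem \ref{thm-iterates}}

i) For $k\geq s$ we have $f(\by^k)\leq V^k\leq V^s$, so $\{\by^k\}$ is bounded. By \eqref{limits},
\begin{equation}\label{follow}
\bx_i^k=\by^k+o(1),\qquad\bpi_i^k=-\nabla\phi_i(\by^k)+o(1).
\end{equation}
Hence the whole sequence is bounded. At an accumulation point, $\bx_i^\infty=\by^\infty$ and $\bpi_i^\infty=-\nabla\phi_i(\by^\infty)$, and Theorem \ref{thm-values} ii) gives $\sum_i\bpi_i^\infty=-\nabla f(\by^\infty)=0$.

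ii) We use a classical argument; see \cite[Lemma 4.10]{MS}. Choose $\varepsilon>0$ so that $\by^\infty$ is the only accumulation point of $\{\by^k\}$ in the closed ball of radius $2\varepsilon$ about it. The compact shell $\varepsilon\leq\|\by-\by^\infty\|\leq2\varepsilon$ is visited only finitely often, and $\by^{k+1}-\by^k\to0$ by \eqref{limits}. So for large $k$ the sequence cannot leave the ball of radius $\varepsilon$, which it visits infinitely often. Thus $\by^k\to\by^\infty$, and \eqref{follow} gives the convergence of $X^k$ and $\Pi^k$. \qed

\subsubsection{Proof of Corollary \ref{cor-convex}}

A stationary point of a convex function is a minimizer. So each accumulation point is feasible and satisfies $F(X^\infty)=f(\by^\infty)=f^*$, which also identifies $\lim f(\by^k)$. A strongly convex $f$ has only one stationary point, and Theorem \ref{thm-iterates} ii) applies. \qed

\subsubsection{Proof of Theorem \ref{thm-rate}}

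By Lemma \ref{lem-server}, the differences $V^t-V^{t+1}$ with $t\geq s$ are nonnegative and have sum at most $V^s-f^*$. Summing \eqref{key} therefore gives \eqref{sum-bound}. Since $s\in\K$, the integers $s,\ldots,s+k-1$ include $\lceil k/k_0\rceil$ elements $t$ of $\K$. The smallest of the corresponding values $R^{t+1}$ is at most their average, which gives \eqref{rate}. \qed

\end{document}
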